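# A short proof of the asymptotic normality of the kernel regression mode estimator for fixed design

Claude

*Autonomous unpublished manuscript*

We give a short proof of the joint asymptotic normality of the kernel regression mode estimator studied by Salha (2014), for independent observations on an equally spaced design. The result concerns interior points with a unique nondegenerate mode. It assumes a continuous conditional density with two bounded derivatives in the response, the second continuous at the mode, a response kernel with a bounded integrable derivative, and a bandwidth with $h\to0$ and $nh^6\to\infty$. The proof rests on one variance bound and the scalar central limit theorem. It uses neither the second derivative of the estimator nor weak convergence of processes. The published statement needs two corrections: the normalizing factor is $(nh^4)^{1/2}$, and centring at the true mode requires a bias condition, which we show to be necessary and sufficient.

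**keywords:** Regression mode, Gasser–Müller weights, fixed design, central limit theorem.

## 1 Introduction

Parzen (1962) proved that the maximizer of a kernel density estimator is asymptotically normal by expanding the derivative of the estimator about the mode. This method has to control the second derivative of the estimator at a random point. Twice differentiable kernels are still assumed in Mokkadem et al. (2011) and Yamasaki and Tanaka (2023). Eddy (1980) took another route, which needs only one derivative of the kernel. He showed that the rescaled estimator converges weakly, as a process, to a random parabola, and then passed to the maximizers. Romano (1988) obtained the normal limit with centring at the mode of the expected estimator. Samanta and Thavaneswaran (1990) treated the conditional mode under random design, and Salha (2014) applied Parzen's method to fixed design.

In the fixed design model, a probability density $f(\cdot|u)$ is given for each $u\in[0,1]$. The observations $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $f(\cdot|i/n)$. The usual example is $Y_i=m(i/n)+\epsilon_i$. With kernels $K,L$ and bandwidth $h=h_n$, the estimator of $f(y|x)$ is

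$$f_n(y|x)=\frac1h\sum_{i=1}^n w_i(x)L\Big(\frac{y-Y_i}{h}\Big),\qquad w_i(x)=\frac1h\int_{s_{i-1}}^{s_i}K\Big(\frac{x-u}{h}\Big)du .$$

These are the weights of Gasser and Müller (1979), with Salha's choice of midpoints $s_i=(i-\frac12)/n$. Put $g_n(y|x)=Ef_n(y|x)$ and $a_n=(nh^4)^{1/2}$. Let $M(x)$, $M_n(x)$ and $\mu_n(x)$ maximize $f(\cdot|x)$, $f_n(\cdot|x)$ and $g_n(\cdot|x)$ respectively.

Under the conditions of Section 2, we prove that the variables $a_n(M_n(x_j)-\mu_n(x_j))$ at distinct points $x_1,\dots,x_k$ have the joint normal limit announced in Theorem 2 of Salha (2014). We also determine exactly when $\mu_n$ may be replaced by $M$. That theorem cannot be proved as printed, for two reasons. Its factor $(nh^2)^{1/2}$ must be $a_n$, as it is in the last step of its proof. Also, its kernel and bandwidth conditions do not make the bias negligible. Section 5.2 proves both points.

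The simplification comes from Lemma 2(b). A single integral, whose expectation tends to zero, bounds the error in linearizing $f_n-g_n$ on the whole real line. This replaces the convergence of the second derivative in Parzen's method (Salha's Lemma 4). It also replaces the tightness and functional convergence in Eddy's method, and no preliminary rate for $M_n$ is needed. The covariance calculations and the Cramér–Wold step disappear as well, because distinct points eventually use disjoint sets of observations.

The local parabola is Eddy's and the centring is Romano's. Comparing an estimator with the vertex of an approximating parabola is a standard device in M-estimation; see Pollard (1985) and van der Vaart (1998, Theorem 5.23). Continuity of translations in $L^2$ is familiar from differentiability in quadratic mean of location families. Our contribution is to connect these ideas through the bound of Lemma 2(b), which we have not seen in work on modes.

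Section 2 lists the conditions, Section 3 proves two lemmas, and Section 4 proves the main results. Section 5, which the proof does not use, applies them to particular models.

## 2 Conditions

Write $f^{(j)}(y|u)=\partial^jf(y|u)/\partial y^j$.

**Condition 1**
The points $x_1,\dots,x_k\in(0,1)$ are distinct. At each such point $x$, the maximizer $M(x)$ is unique and $f^{(2)}(M(x)|x)<0$.

**Condition 2**

1. $f^{(1)}$ and $f^{(2)}$ exist and are bounded on $\mathbb R\times[0,1]$.
2. For $x\in\{x_1,\dots,x_k\}$ and every $y$, $f(y|u)\to f(y|x)$ as $u\to x$. Moreover, $f^{(2)}$ is jointly continuous at $(M(x),x)$.

**Condition 3**

1. $K$ is a bounded Borel function that vanishes outside $[-1,1]$, and $\int K=1$.
2. $L$ is integrable with $\int L=1$, and is an indefinite integral of a bounded integrable Borel function $L'$.

**Condition 4**
$h\to0$ and $nh^6\to\infty$.

Condition 4 covers all the bandwidths of Salha (2014), who requires $nh^8\to\infty$ and $nh^{10}\to0$. We do not need his assumptions on $m$, on the moments of the errors and of $K$, or on the sign and symmetry of $L$.

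The assumptions that are not in his list are accounted for as follows. Uniqueness and nondegeneracy are needed to define $M(x)$ and the limiting variance, and that variance is different at the endpoints (see the Remark in Section 4). The bounds on $K$ and $L'$ are hypotheses of his Lemma 1, which he applies to these two functions. Continuity of $f$ is a hypothesis of his Lemmas 2 and 5. He does not state continuity of $f^{(2)}$, but Section 5.3 shows that it cannot be omitted.

## 3 Preliminary Lemmas

Conditions 1–4 are assumed in this section. We fix $x\in\{x_1,\dots,x_k\}$, omit it from the notation, and put $\kappa=-f^{(2)}(M|x)>0$. Throughout, $n$ is large and $C$ is a constant that may change from line to line.

An integrable Lipschitz function $\varphi$ vanishes at infinity, so integrating $(\varphi^2)'$ gives

$$\sup_y\varphi(y)^2\le2\int|\varphi\varphi'| .\tag{1}$$

In particular, $f$ is bounded on $\mathbb R\times[0,1]$.

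The weights $w_i$ are the integrals of $K$ over adjacent intervals of length $1/(nh)$ that cover $[-1,1]$. Hence

$$\sum_i w_i=1,\qquad\sum_i|w_i|\le C,\qquad|w_i|\le\frac C{nh},\qquad w_i=0\ \text{ if }|i/n-x|>2h.\tag{2}$$

The step function formed by the averages $nhw_i$ of $K$ over these intervals is uniformly bounded and vanishes outside $[-2,2]$. It tends to $K$ almost everywhere by Lebesgue's differentiation theorem. Integrating its square gives

$$nh\sum_i w_i^2\to\int K^2.\tag{3}$$

The functions $f_n$ and $g_n$ are Lipschitz and integrable with integral one, so they attain their maxima. Any choice of $\mu_n$ and any measurable choice of $M_n$ is allowed.

**Lemma 1**

a. $g_n\to f(\cdot|x)$ uniformly on $\mathbb R$.

b. $g_n''(y)\to-\kappa$ as $n\to\infty$ and $y\to M$ jointly.

**Proof:** Condition 2.1 permits differentiation under the integral, so

$$g_n^{(j)}(y)=\sum_i w_i\int L(v)f^{(j)}(y-hv\,|\,i/n)\,dv,\qquad j=0,1,2.\tag{4}$$

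Densities that converge pointwise to a density converge in $L^1$ (Scheffé's lemma). By (1), therefore,

$$\sup_y|f(y|u)-f(y|x)|^2\le C\int|f(y|u)-f(y|x)|\,dy\to0\quad\text{as }u\to x.$$

Fix $v$. Since $f^{(1)}$ is bounded, it follows that $f(y-hv|i/n)\to f(y|x)$, uniformly in $y$ and in the indices $i$ with $w_i\ne0$. By Condition 2.2, $f^{(2)}(y-hv|i/n)\to-\kappa$ uniformly in these indices as $n\to\infty$ and $y\to M$. Both claims now follow from (2), (4) and dominated convergence. ∎

We turn to the random part $D_n=f_n-g_n$. For a bounded, square integrable Borel function $\psi$, define

$$G_\psi(y)=\sqrt n\sum_i w_i\Big\{\psi\Big(\frac{y-Y_i}h\Big)-E\psi\Big(\frac{y-Y_i}h\Big)\Big\},\qquad Z_n=G_{L'}.$$

Then $D_n=G_L/(\sqrt n\,h)$. By Fubini's theorem, $D_n$ is an indefinite integral of $Z_n/a_n$.

**Lemma 2**

a. $\sup_y|D_n(y)|\to0$ in probability.

b. For every nonrandom sequence $y_n$, there are random variables $R_n=o_P(1)$ such that

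$$\big|a_n^2\{D_n(y_n+t/a_n)-D_n(y_n)\}-tZ_n(y_n)\big|\le R_n(1+t^2)\quad\text{for all }t\in\mathbb R .$$

**Proof:** By independence,

$$EG_\psi(y)^2\le nh\sum_i w_i^2\int\psi(v)^2f(y-hv\,|\,i/n)\,dv .$$

Since $f$ is bounded and integrates to one in $y$, (3) gives

$$\sup_yEG_\psi(y)^2\le C\|\psi\|_2^2,\qquad\int EG_\psi(y)^2dy\le C\|\psi\|_2^2,\tag{5}$$

with $C$ independent of $\psi$.

a. By (1) and (5),

$$E\sup_yD_n(y)^2\le E\int(D_n^2+D_n'^2)\le\frac C{nh^2}+\frac C{nh^4}\to0 .$$

b. Put

$$\Delta_n(s)=Z_n(y_n+s/a_n)-Z_n(y_n),\qquad R_n=\int_{-\infty}^\infty\frac{|\Delta_n(s)|}{1+s^2}\,ds .$$

The quantity to be bounded equals $|\int_0^t\Delta_n(s)ds|$, which is at most $R_n(1+t^2)$.

Now $\Delta_n(s)=G_\psi(y_n)$ with $\psi=L'(\cdot+s/(a_nh))-L'$. So (5) gives

$$E|\Delta_n(s)|\le C\,\big\|L'\big(\cdot+s/(a_nh)\big)-L'\big\|_2 .$$

The right side is at most $2C\|L'\|_2$. It tends to zero for each $s$, because $a_nh=(nh^6)^{1/2}\to\infty$ and translation is continuous in $L^2$. By dominated convergence, $ER_n\to0$. ∎

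## 4 Main Results

Let $\nu=\int K^2\int(L')^2$, and write $Z_n(y|x)$ when the point $x$ has to be shown. Thus $Z_n(y|x)$ is the derivative of $f_n(y|x)$ in $y$, centred at its mean and multiplied by $a_n$.

**Theorem 1** Assume Conditions 1–4, and let $y_{nj}\to y_j$ be nonrandom, $j=1,\dots,k$. Then

$$\big(Z_n(y_{n1}|x_1),\dots,Z_n(y_{nk}|x_k)\big)^T$$

converges in distribution to a normal vector with mean zero and independent coordinates of variances $\nu f(y_j|x_j)$.

**Proof:** When $4h<\min_{j\ne l}|x_j-x_l|$, the coordinates depend on disjoint sets of observations by (2), and so are independent. It is therefore enough to treat one point $x$ and one sequence $y_n\to y$.

We have $Z_n(y_n)=\sum_i(\xi_i-E\xi_i)$, where $\xi_i=\sqrt n\,w_iL'((y_n-Y_i)/h)$. Since $|E\xi_i|\le C\sqrt n\,h|w_i|$, (3) gives $\sum_i(E\xi_i)^2=O(h)$. By (2), (3) and dominated convergence,

$$\sum_iE\xi_i^2=nh\sum_i w_i^2\int L'(v)^2f(y_n-hv\,|\,i/n)\,dv\to\nu f(y|x).$$

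Finally, $\max_i|\xi_i|\le C/(\sqrt n\,h)\to0$. By Lindeberg's theorem, a sum of independent centred variables converges to $N(0,\sigma^2)$ if its variance tends to $\sigma^2$ and its terms are bounded by constants tending to zero. This gives the result. ∎

**Theorem 2** Assume Conditions 1–4, and let $B$ be the diagonal matrix with entries

$$b_{jj}=\frac{f(M(x_j)|x_j)}{\{f^{(2)}(M(x_j)|x_j)\}^2}\int_{-\infty}^\infty\int_{-1}^1\big(K(u)L'(v)\big)^2du\,dv .$$

a. The vector $a_n\big(M_n(x_j)-\mu_n(x_j)\big)_{j\le k}$ converges in distribution to $N(0,B)$.

b. The vector $a_n\big(M_n(x_j)-M(x_j)\big)_{j\le k}$ converges in distribution to $N(0,B)$ if and only if

$$a_n\,g_n'(M(x_j)|x_j)\to0,\qquad j=1,\dots,k.\tag{6}$$

**Proof:** Fix $x=x_j$. The function $f(\cdot|x)$ is continuous, vanishes at infinity and has a unique maximizer. Hence $\sup_{|y-M|\ge\varepsilon}f(y|x)<f(M|x)$ for every $\varepsilon>0$. The uniform convergence in Lemmas 1(a) and 2(a) then gives $\mu_n\to M$, and $M_n\to M$ in probability.

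a. Put

$$T=a_n(M_n-\mu_n),\qquad S=Z_n(\mu_n)/\kappa,\qquad Q(t)=a_n^2\{f_n(\mu_n+t/a_n)-f_n(\mu_n)\}.$$

By Theorem 1, $S=O_P(1)$. So for both $t=S$ and $t=T$, the point $\mu_n+t/a_n$ tends to $M$ in probability. Write $f_n=g_n+D_n$. Apply Taylor's formula to $g_n$, using $g_n'(\mu_n)=0$ and Lemma 1(b), and apply Lemma 2(b) to $D_n$. This gives

$$Q(t)=-\tfrac12\kappa t^2+\kappa St+o_P(1)(1+t^2),\qquad t\in\{S,T\}.$$

Since $T$ maximizes $Q$, we have $Q(T)\ge Q(S)$. Therefore

$$\tfrac12\kappa(T-S)^2\le o_P(1)(1+S^2+T^2)\le o_P(1)\{1+3S^2+2(T-S)^2\}.$$

Moving the last term to the left shows that $T-S=o_P(1)$. This holds at each $x_j$, so Theorem 1 with $y_{nj}=\mu_n(x_j)$ proves (a).

b. By the mean value theorem and Lemma 1(b),

$$g_n'(M)=g_n'(M)-g_n'(\mu_n)=(\kappa+o(1))(\mu_n-M).\tag{7}$$

Thus (6) says that the nonrandom difference between the vectors in (a) and (b) tends to zero. A nonrandom shift preserves a limit law if and only if it tends to zero. ∎

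**Remark** The weights enter the proofs only through (2) and (3). For other interpolating points $(i-1)/n\le s_i\le i/n$, the theorems therefore hold with $\int K^2$ replaced by $\lim nh\sum_i w_i^2$, whenever this limit exists. At $x=0$ or $x=1$, with $K$ symmetric, the weights sum to $\frac12+o(1)$. Dividing them by their sum leaves $M_n$ unchanged, restores (2), and turns the limit in (3) into $2\int K^2$. The variance in Theorem 2 is then doubled.

## 5 Applications

We first verify (6) for smooth models. We then give two examples showing that the changes to the published statement are needed.

### 5.1 Smooth models

**Corollary 1** Assume Conditions 1–4, and let $p\ge2$ be an integer. Suppose that:

1. $f^{(1)}$ has bounded continuous partial derivatives up to order $p$ on $\mathbb R\times U$, where $U$ is a neighbourhood of $\{x_1,\dots,x_k\}$;
2. $\int|v|^p|L(v)|dv<\infty$, and the moments of orders $1,\dots,p-1$ of $K$ and $L$ vanish;
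3. $nh^{2p+4}\to0$.

Then $(nh^4)^{1/2}\big(M_n(x_j)-M(x_j)\big)_{j\le k}$ converges in distribution to $N(0,B)$.

**Proof:** In (4) with $j=1$, replacing $i/n$ by a point of $[s_{i-1},s_i]$ changes $f^{(1)}$ by $O(1/n)$. Hence

$$g_n'(M)=\iint K(u)L(v)f^{(1)}(M-hv\,|\,x-hu)\,du\,dv+O(1/n).$$

Expand $f^{(1)}$ about $(M,x)$, where it vanishes. The terms of degrees $1,\dots,p-1$ integrate to zero, so $g_n'(M)=O(h^p+1/n)$. This implies (6). ∎

The case $p=3$ covers Salha's whole bandwidth range, but $L$ must then take negative values. The case $p=2$ allows $L$ to be a symmetric density, but requires $nh^8\to0$.

### 5.2 Normal errors

Here and in Section 5.3 we use the kernels of Salha's simulation: $K=\frac12$ on $[-1,1]$, and $L=\phi$, the standard normal density. We take $x=\frac12$ and any of his bandwidths, that is, $h=cn^{-\delta}$ with $\frac1{10}<\delta<\frac18$.

Let $Y_i=m_i+\epsilon_i$, with $m_i=(i/n-\frac12)^2$ and independent standard normal errors. His conditions and ours hold, with $M=0$ and $\kappa=\phi(0)$. Put $\tau=(1+h^2)^{1/2}$. Then $g_n(y)=\tau^{-1}\sum_i w_i\phi((y-m_i)/\tau)$, so

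$$g_n'(0)=\tau^{-3}\sum_i w_im_i\,\phi(m_i/\tau)\sim\phi(0)h^2\int u^2K(u)\,du=\tfrac13\phi(0)h^2 .$$

By (7), $a_n\mu_n\sim\frac13(nh^8)^{1/2}\to\infty$. Theorem 2(a) now gives $a_n(M_n-M)\to\infty$ in probability. So centring at $M$ can fail under the published conditions, even with the factor $a_n$.

The printed factor $(nh^2)^{1/2}=a_n/h$ fails in every model that satisfies Conditions 1–4. Indeed, $T=a_n(M_n-\mu_n)$ has a continuous limit law, so $\sup_zP(|T-z|\le Ah)\to0$ for every $A>0$. Hence $(nh^2)^{1/2}|M_n-M|\to\infty$ in probability.

### 5.3 A discontinuous second derivative

Let $\chi$ be smooth, even and compactly supported, with $\int\chi=\int y^2\chi(y)dy=0$ and $\int y^4\chi(y)dy\ne0$. Define

$$\Psi(t)=\iint K(u)L(v)\,u^2\chi\Big(\frac{t-v}{|u|}\Big)du\,dv,\qquad H(t)=\Psi(t)-\Psi(0)-\tfrac12\phi(0)t^2 .$$

The function $\Psi$ vanishes at infinity, and $\int t^4\Psi(t)dt=\int|u|^7K(u)du\int y^4\chi(y)dy\neq0$. So $\Psi$ is not constant. After multiplying $\chi$ by a suitable real number, we have $H(t_0)>0$ for some $t_0$. Now set

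$$f(y|u)=\phi(y)+d^2\chi(y/d),\qquad d=\min(|u-\tfrac12|,d_0),$$

with $f(\cdot|\frac12)=\phi$. For small $d_0>0$, these are densities with mean zero and variance one. Salha's conditions hold, and so do all of ours except the continuity of $f^{(2)}$ at $(0,\frac12)$. Since $g_n$ is even, (6) also holds.

By (4) and convergence of Riemann sums, $h^{-2}\{g_n(ht)-g_n(0)\}\to H(t)$ uniformly on compact sets. Lemma 2, whose proof does not use Condition 2.2, gives

$$h^{-2}|D_n(ht)-D_n(0)|\le\frac{|tZ_n(0)|}{a_nh}+R_n\{(a_nh)^{-2}+t^2\},$$

and $Z_n(0)=O_P(1)$ by (5). Thus $h^{-2}\{f_n(ht)-f_n(0)\}\to H(t)$ in probability, uniformly on compact sets.

Since $H$ is continuous and $H(0)=0<H(t_0)$, there is an $\varepsilon>0$ with $P(|M_n|>\varepsilon h)\to1$. Hence $a_n|M_n-M|\to\infty$ in probability. The continuity of $f^{(2)}$ therefore cannot be deleted from Theorem 2.

## 6 Conclusion

Under Conditions 1–4, the regression mode estimator at finitely many interior points is jointly asymptotically normal about the mode of the expected estimator, with rate $(nh^4)^{1/2}$ and the covariance matrix given by Salha (2014). The same limit holds about the true mode exactly when (6) holds. Apart from the scalar central limit theorem, the probabilistic work lies in the variance bound (5). It gives both consistency and the linearization of the noise, and comparing the estimator's values at two points finishes the proof.
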